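# Granger Causality with Many Categories: Sample Exponents 4/3 and 2 for Sparse Mixing MTD and mLTD Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture transition distribution (MTD) and its multinomial logistic counterpart (mLTD) both describe an edge between two $m$-category time series by an $m\times m$ table. We show that they need polynomially different amounts of data to reveal the Granger causality graph. Consider stationary first-order networks of $d$ series with bounded in-degree and bounded mixing time. The goal is to report every edge of total variation strength at least $\varepsilon$, and no false edge. For the MTD, $(m/\varepsilon)^{4/3}+m/\varepsilon^2$ observations suffice, up to factors logarithmic in $d$, $m$ and $1/\varepsilon$. No condition on the transition probabilities or the Gram matrix is needed, and the rate is optimal up to these factors for small $\varepsilon$ and large $m$. For the mLTD with logits of order $\log m$, the task needs $m^{2-o(1)}$ observations for every fixed $\varepsilon<1$, already with ten series of in-degree at most four. This exponent is also optimal.

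**Key words.** time series, Granger causality, categorical data, conditional independence testing, minimax rates

## 1. Introduction.

Many categorical time series have large alphabets: words, products, chords, or finely quantized signals. An unrestricted transition law with $k$ parents then has about $m^{k+1}$ parameters. Tank, Li, Fox and Shojaie [18] studied two models that reduce this to about $km^2$. The MTD, which goes back to Raftery [15], adds one table per parent on the probability scale. The mLTD adds the tables on the logit scale. In [18], MTD estimation is made convex and proved consistent, and the two models are compared in experiments. The first version of that work [17] leaves open whether either model has a theoretical advantage.

The object of interest in Granger analysis is the graph, and the tables are a nuisance. Existing guarantees nonetheless proceed through estimated transition probabilities. The bound (SM3.13) behind the consistency theorem of [18] is of order at least $m/\sqrt T$, so it is informative only when the trajectory length $T$ exceeds $m^2$. Work on MTD lag selection [13] and generalized linear autoregressions [9] concentrates on the number of predictors. The theory of directed information tests in [12] keeps the alphabet fixed.

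Distribution testing shows that some decisions cost less than estimation [4, 6], as does related work on regression [11]. The closest result is that of Canonne, Diakonikolas, Kane and Stewart [3] on unrestricted conditional independence. At constant separation, they show that order $m^{7/4}$ samples are necessary and sufficient with one $m$-valued conditioning variable. With $k$ such variables their lower bounds grow like $m^{6k/7}$.

We determine the exponent of $m$ for both models, for stationary networks with bounded in-degree and mixing time.

* **For the MTD the exponent is $4/3$, whatever the fixed in-degree.** The graph can be found when almost every cell of every table is still unobserved. Adjusting for the other series costs no more, in powers of $m$, than comparing two distributions on $m^2$ points.
* **For the mLTD the exponent is $2$, once four parents and logits of order $\log m$ are allowed.** An edge of strength $0.99$ can be undetectable until there are nearly enough data to estimate the tables.

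The main contributions are the MTD upper bound and the mLTD lower bound. The two complementary bounds follow from known results.

Section 2 defines the problem, Section 3 states the results, and Section 4 describes the MTD procedure. Proofs are in Sections SM1–SM3.

## 2. Categorical Networks and Granger Strength.

**2.1. The MTD and mLTD models.** Let $x_t=(x_{1t},\dots,x_{dt})\in[m]^d$, $m\ge2$, be a stationary Markov chain with kernel $P(x,x')=\prod_i p_i(x_i'\mid x)$ and stationary law $\pi$. The parent set $\mathrm{pa}(i)$ consists of the coordinates on which $p_i$ depends. The Granger graph $G$ has an edge $j\to i$ when $j\in\mathrm{pa}(i)$. Cycles and self-loops are allowed.

Suppressing $i$ in the parameters, the MTD model is
$$p_i(y\mid x)=z^0_y+\sum_{j=1}^d Z^j_{yx_j},\qquad z^0\ge0,\quad Z^j\ge0,$$
where the right side sums to one over $y$. The mLTD model is
$$p_i(y\mid x)\propto\exp\Big(z^0_y+\sum_{j=1}^d Z^j_{yx_j}\Big),$$
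with arbitrary real tables.

The chain has *mixing time at most $\tau$* if $\mathrm{TV}(P^\tau(x,\cdot),P^\tau(x',\cdot))\le1/2$ for all $x,x'$. An MTD whose intercepts all have mass at least $\gamma>0$ satisfies this with $\tau=\lceil\gamma^{-1}\log 2d\rceil$. To see this, couple two copies through the same mixture components. The largest coordinatewise disagreement probability then contracts by $1-\gamma$ at each step.

**2.2. The selection problem.** Draw $X\sim\pi$, and obtain $X^{(j)}$ by redrawing coordinate $j$ from its conditional law given the other coordinates. The *strength* of $j\to i$ is
$$s_{ij}=\mathbb E\,\mathrm{TV}\big(p_i(\cdot\mid X),\,p_i(\cdot\mid X^{(j)})\big).$$
This definition is the same for both models. Let $\Delta_{ij}=\mathbb E\,\mathrm{TV}(p_i(\cdot\mid X),\mathbb E[p_i(\cdot\mid X)\mid X_{-j}])$ be the distance from the law of a transition to its conditionally independent version. Convexity and the triangle inequality give $\Delta_{ij}\le s_{ij}\le2\Delta_{ij}$.

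An estimate $\hat G$ is *$\varepsilon$-accurate* if
$$\{j\to i:s_{ij}\ge\varepsilon\}\subseteq\hat G\subseteq G.$$
If all edges have strength at least $\varepsilon$, this is exact recovery.

Fix $d$, $m$, $1\le k\le d$, $\tau$ and $0<\varepsilon<1$. Let $T^*_{\rm MTD}$ be the least $T$ for which some estimator based on $x_0,\dots,x_T$ is $\varepsilon$-accurate with probability at least $2/3$, for every MTD network with in-degrees at most $k$ and mixing time at most $\tau$. Define $T^*_{\rm mLTD}$ in the same way.

## 3. Sample Complexity of Granger Causality Selection.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Write
$$\rho(m,\varepsilon)=(m/\varepsilon)^{4/3}+m/\varepsilon^2,\qquad \Lambda=\log(2dm/\varepsilon).$$

**Theorem 3.1.** *(MTD) For all values of the parameters,*
$$T^*_{\rm MTD}\le C\,\tau\,k^{5/2}\Lambda^3\,\rho(m,\varepsilon).$$
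*The estimator uses $d^{O(k)}\mathrm{poly}(m,T)$ arithmetic operations. Conversely, if $d\ge4$, $\tau\ge3$, $m\ge C$ and $\varepsilon\le c$, then $T^*_{\rm MTD}\ge c\,\rho(m,\varepsilon)$.*

The upper bound allows arbitrarily rare categories, zero transition probabilities and collinear predictors. To select the parents of series $i$, the proof needs the MTD form only for $p_i$.

**Theorem 3.2.** *(mLTD) For every $\varepsilon,\delta\in(0,1)$ there is an $m_0$ such that, for $m\ge m_0$, $d\ge10$, $k\ge4$ and $\tau\ge3$,*
$$T^*_{\rm mLTD}>m^{2-\delta}.$$
*This remains true if all logit table entries are at most $11\log m$ in absolute value.*

Estimating the transition law gives a matching exponent.

**Proposition 3.3.** *For all values of the parameters, $T^*_{\rm mLTD}\le C\tau k\Lambda^2m^2/\varepsilon^2$.*

Together these results separate the two models.

**Corollary 3.4.** *Fix $d\ge10$, $4\le k\le d$, $\tau\ge3$ and $0<\varepsilon\le c$. As $m\to\infty$,*
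$$T^*_{\rm MTD}=m^{4/3+o(1)},\qquad T^*_{\rm mLTD}=m^{2+o(1)}.$$

The gap comes from normalization. In the MTD, the effects of the other parents lie in a known linear space, so they can be removed exactly without being estimated. In the mLTD, the normalizing constant makes the parents interact. When two series share causes, these interactions can imitate a direct edge until individual table cells have been seen many times. This is a finite-sample relative of the confounding between shared traits and influence described in [16], although here every series is observed.

## 4. Model Selection in the MTD.

**4.1. Testing one edge.** First consider $2N$ independent copies of $(W,Y)$, where $W\in[m]^K$, $K\ge2$, and
$$p(y\mid w)=\sum_{l=1}^K Z^l_{yw_l},\qquad Z^l\ge0. \tag{4.1}$$
The law of $W$ is arbitrary and unknown. Write $W=(X,A)$, where $A=W_K$ is the predictor under test.

*Step 1: bound the variances.* In the first $N$ observations, let $N_l(a)$ count $\{W_l=a\}$ and let $N_l(y,a)$ count $\{Y=y,W_l=a\}$. With $L=1+8\log(100Km^2)$, put
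$$u(w)=\frac mN+\sum_l\frac{L}{N_l(w_l)+1},\qquad b(y,w)=\sum_l\frac{2N_l(y,w_l)}{N_l(w_l)+1},$$
and let $v(y,w)=u(w)+b(y,w)$.

*Step 2: remove the other predictors.* Index the remaining observations by $t=1,\dots,N$, and give them independent uniform labels $h_t\in\{1,2\}$. Write $v_t(y)=v(y,W_t)$.

For each $y$ and each group $h$, form the indicator design matrices of $X$ and of $A$, with one column per predictor and category. Divide row $t$ by $\sqrt{v_t(y)}$. Let $F_{hy}$ be the scaled matrix of $A$ after projecting out the scaled columns of $X$, and let $G_{hy}=F_{hy}^TF_{hy}$. Let $\xi_{hy}$ have entries $\mathbf 1\{Y_t=y\}/\sqrt{v_t(y)}$ for $t$ in group $h$.

*Step 3: correlate the groups.* With $^+$ denoting the pseudoinverse, compute
$$S=\sum_{y=1}^m\xi_{1y}^TF_{1y}\,(G_{1y}+G_{2y})^+\,F_{2y}^T\xi_{2y}. \tag{4.2}$$
Reject when $S>10\sqrt R$, where $R=\min(3K^2N,\,Km^2)$.

**Proposition 4.1.** *Assume (4.1) and $N\ge CK^{3/2}L^{2/3}\rho(m,\varepsilon)$.*

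1. *If the columns of $Z^K$ are equal, the test rejects with probability at most $0.1$.*
2. *Suppose there is a variable $A'$ such that $(X,A')$ has the law of $(X,A)$ and $\mathbb E\,\mathrm{TV}(p(\cdot\mid X,A),p(\cdot\mid X,A'))\ge\varepsilon$. Then the test rejects with probability at least $0.9$.*

Step 1 is a regression version of the flattening idea in [4, 6]. Using independent groups to remove the bias of a quadratic form is related to the leave-out estimators of [10]. The middle matrix in (4.2) makes the mean of $S$ a parallel sum [1], and hence a residual sum of squares. This is why no eigenvalue condition appears.

**4.2. Selecting the graph.** Keep only transitions that are far enough apart to be nearly independent, and divide them into $O(k\log 2d)$ batches.

For each pair $(i,j)$ and each $J\subseteq[d]\setminus\{j\}$ with $|J|\le2k$, run the test on every batch and take a majority vote. Here $Y=x_{i(t+1)}$, $A=x_{jt}$, and $X$ consists of $x_{Jt}$ and a constant predictor.

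Omit $j\to i$ if there is a set $J_0\subseteq[d]\setminus\{j\}$, $|J_0|\le k$, such that the vote accepts for every tested $J\supseteq J_0$. Otherwise report the edge.

## 5. Discussion.

Two models with the same order of parameters, both fitted by convex programs, can differ polynomially in the data needed to decide Granger causality. With many categories, the MTD graph can be learned well before its tables can.

Three questions remain open. Theorem 3.2 does not cover in-degree two or three, or logits bounded independently of $m$. The procedure of Section 4.2 enumerates conditioning sets, so its cost is polynomial only for fixed $k$. Finally, we do not claim that the dependence on $k$, $\tau$ or the logarithms is optimal.

---

# SUPPLEMENTARY MATERIALS

## SM1. Proof of the MTD Upper Bound.

We keep the notation of Section 4.1. Write $u_t=u(W_t)$, $b_t(y)=b(y,W_t)$, $p_t(y)=p(y\mid W_t)$ and $V_t=\sum_yv_t(y)$. Let $c_y\in\mathbb R^m$ be row $y$ of $Z^K$. Let $\mathcal D$ be generated by the first sample and all pairs $(W_t,h_t)$, and put $\mu=\mathbb E[S\mid\mathcal D]$.

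We use one fact about weighted least squares. For rows $\phi_t$ and variances $\omega_t>0$, the leverage of row $s$ is the corresponding diagonal entry of the projection onto the column space of the matrix with rows $\phi_t/\sqrt{\omega_t}$. It equals
$$\frac1{\omega_s}\min\Big\{\sum_t\alpha_t^2\omega_t:\ \sum_t\alpha_t\phi_t=\phi_s\Big\}. \tag{SM1.1}$$
The leverages sum to the rank.

**SM1.1. Useful lemmas.** The first lemma is where nonnegativity of the tables is used.

**Lemma SM1.1.** *(Envelope) Always $u_t\ge m/N$ and $\sum_yb_t(y)\le2K$. Moreover,*
$$\mathbb EV_t\le\bar V:=2K(1+Lm^2/N).$$
*On an event $\mathcal E$ of probability at least $0.99$, determined by the first sample, $p(y\mid w)\le v(y,w)$ for every $y$ and every $w$ in the support of $W$.*

*Proof.* The first two bounds follow from the definitions. For a category of positive probability, the binomial law gives $\mathbb E(N_l(a)+1)^{-1}\le1/(N\,\mathbb P(W_l=a))$. Hence $\mathbb Eu_t\le2KLm/N$, and $V_t\le mu_t+2K$ gives the third bound.

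Let $q=\mathbb P(Y=y\mid W_l=a)$. Nonnegativity implies $Z^l_{ya}\le q$. Given $N_l(a)=n$, the count $N_l(y,a)$ is binomial $(n,q)$. The inequality
$$(n+1)q\le2N_l(y,a)+L$$
is automatic if $nq\le L-1$. Otherwise it fails with probability at most $e^{-nq/8}\le1/(100Km^2)$, by Chernoff's bound. Take a union bound over $(l,y,a)$ and sum over $l$. ∎

Next we identify the conditional mean and bound the conditional variance.

**Lemma SM1.2.** *(Mean and variance) We have $\mu=\sum_y\mu_y$, where*
$$\mu_y=\min_{g,f_1,f_2}\sum_{t=1}^N\frac{\big(\mathbf 1\{h_t=2\}c_y(A_t)-g(A_t)-f_{h_t}(X_t)\big)^2}{v_t(y)}. \tag{SM1.2}$$
*Here $g$ ranges over real functions on $[m]$, and $f_1,f_2$ over sums of real functions of single coordinates of $X$. If the columns of $Z^K$ are equal, then $\mu=0$. On $\mathcal E$,*
$$\operatorname{Var}(S\mid\mathcal D)\le\mu+R.$$

*Proof.* Condition on $\mathcal D$. Fix $y$, drop it from the notation, and put $\Gamma=G_1+G_2$. The matrix $F_h^T$ annihilates the scaled columns of $X$, so $F_h^T\mathbb E\xi_h=G_hc$. The groups are independent, so the $y$th term of $S$ has mean $\mu_y=c^TG_1\Gamma^+G_2c$.

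Set $g_1=\Gamma^+G_2c$ and $g_2=\Gamma^+G_1c$. Then $c-g_1-g_2$ lies in $\ker\Gamma=\ker G_1\cap\ker G_2$. Also $\Gamma g_1=G_2c$, so
$$G_1g_1=G_2(c-g_1)=G_2g_2.$$
Thus $g_1$ minimizes $g^TG_1g+(c-g)^TG_2(c-g)$, and the minimum is
$$\|F_1g_1\|^2+\|F_2g_2\|^2=c^TG_1g_1=\mu_y. \tag{SM1.3}$$
Writing each quadratic form as a residual sum of squares gives (SM1.2). If $c_y$ is constant, it can be absorbed into $f_2$, so $\mu_y=0$.

Now restore $y$. Put $\eta_{hy}=\xi_{hy}-\mathbb E\xi_{hy}$ and $B_y=F_{1y}\Gamma_y^+F_{2y}^T$. Then
$$S-\mu=\sum_y\eta_{1y}^TF_{1y}g_{1y}+\sum_y\eta_{2y}^TF_{2y}g_{2y}+\sum_y\eta_{1y}^TB_y\eta_{2y},$$
and the three sums are uncorrelated.

Different observations are independent. Within observation $t$, the covariance matrix across $y$ is dominated by the diagonal matrix with entries $\sigma_t(y)=p_t(y)/v_t(y)$, and these are at most $1$ on $\mathcal E$. By (SM1.3), the first two sums have total variance at most $\mu$. Conditioning first on group 1, the third has variance at most
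$$\sum_y\sum_{s,t}B_y(s,t)^2\sigma_s(y)\sigma_t(y)\le\sum_y\sum_s\sigma_s(y)\,(B_yB_y^T)_{ss}.$$

Let $H_y$ be the projection onto all scaled columns of $X$ and $A$ in group 1. We have
$$B_yB_y^T\preceq F_{1y}\Gamma_y^+F_{1y}^T\preceq H_y,$$
since the middle matrix has norm at most one and its range lies in that of $H_y$. It remains to bound
$$Q=\sum_y\sum_s\sigma_s(y)H_y(s,s).$$
Each $H_y$ has rank at most $Km$, so $Q\le Km^2$.

For the other bound, let $\ell_s$ be the leverages of the same design with the variances $u_t$, which do not depend on $y$. Fix $s$ and let $\alpha$ attain the minimum in (SM1.1) for these variances. Then
$$\sum_t\alpha_t^2u_t=\ell_su_s,\qquad \sum_t\alpha_t^2\le(N/m)\,\ell_su_s.$$
Use this same $\alpha$ in (SM1.1) for every $y$. Since $v_s(y)\ge\max(u_s,p_s(y))$,
$$
\begin{aligned}
\sum_y\sigma_s(y)H_y(s,s)&\le\sum_y\frac{p_s(y)}{v_s(y)^2}\Big(\ell_su_s+\sum_t\alpha_t^2b_t(y)\Big)\\
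&\le\frac{\ell_s}{u_s}+\frac{2K}{u_s}\sum_t\alpha_t^2\ \le\ (2K+1)\frac Nm\,\ell_s.
\end{aligned}
$$
As $\sum_s\ell_s\le Km$, we get $Q\le3K^2N$. ∎

The last lemma bounds the mean from below. It combines recursive residuals [2] with the exchangeability of leverages, a device also used in [8].

**Lemma SM1.3.** *(Signal) Under the hypothesis of Proposition 4.1(2), if $N\ge CKm/\varepsilon$, then $\mu\ge cN\varepsilon^2/\bar V$ with probability at least $0.97$.*

*Proof.* Regard (SM1.2) as a weighted regression on feature vectors $\psi_t=\psi(X_t,A_t,h_t)$ of dimension $D\le2Km$. The features are the same for all $y$. Given the first sample, the rows are independent and identically distributed.

Let $\mu_y(t)$ be the minimum computed from rows $1,\dots,t$. It is nondecreasing in $t$. Let $e_t(y)$ be the prediction error on row $t$ of the minimum-norm fit $\hat\beta_y$ to the earlier rows.

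*Most rows increase the residual.* Call row $t$ *regular* if
$$\psi_t=\sum_{s<t}\alpha_s\psi_s\quad\text{for some }\alpha\text{ with}\quad\sum_{s<t}\alpha_s^2V_s\le V_t.$$
For such a row put $q_y=\sum_{s<t}\alpha_s^2v_s(y)$. For any coefficient vector $\beta$, let $z=\psi_t^T(\beta-\hat\beta_y)$. By orthogonality and Cauchy–Schwarz, the loss of $\beta$ on the first $t$ rows is at least
$$\mu_y(t-1)+\frac{z^2}{q_y}+\frac{(e_t(y)-z)^2}{v_t(y)}\ \ge\ \mu_y(t-1)+\frac{e_t(y)^2}{q_y+v_t(y)}.$$
Since $\sum_y(q_y+v_t(y))\le2V_t$, another application of Cauchy–Schwarz gives
$$\sum_y\big(\mu_y(t)-\mu_y(t-1)\big)\ge\frac{\|e_t\|_1^2}{2V_t}. \tag{SM1.4}$$

Let $\ell$ be the leverage of row $t$ among the first $t$ rows, with variances $V_s$. Row $t$ of the projection has diagonal entry $\ell$, and its other entries have squared sum $\ell-\ell^2$. If $\ell\le1/2$, the scaled row $t$ is therefore a combination of the earlier scaled rows with squared coefficient norm $\ell/(1-\ell)\le1$. So row $t$ is regular.

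By exchangeability $\mathbb E\ell\le D/t$, so row $t$ is irregular with probability at most $2D/t$. By Markov's inequality, with probability at least $0.99$ at most $400D$ rows with $t>N/2$ are irregular.

*Every fit makes prediction errors.* Fix the earlier rows, and let $e(x,a,h)\in\mathbb R^m$ be the error at a possible new row. The fitted functions cancel in the alternating sum
$$e(x,a,2)-e(x,a',2)-e(x,a,1)+e(x,a',1)=p(\cdot\mid x,a)-p(\cdot\mid x,a').$$
The right side has $\ell_1$ norm at most $2$. Evaluate the identity at a fresh copy of $(X,A,A')$. It follows that $\zeta_t=\min(2,\|e_t\|_1)$ satisfies
$$\mathbb E[\zeta_t\mid\text{past}]\ge\varepsilon/2.$$
By convexity, $\mathbb E[e^{-\zeta_t/2}\mid\text{past}]\le\exp(-(1-e^{-1})\varepsilon/4)$. Hence
$$\mathbb P\Big(\sum_{t>N/2}\zeta_t\le N\varepsilon/8\Big)\le e^{-N\varepsilon/100}\le0.01.$$

Since $N\varepsilon\ge CKm$, the sum of $\zeta_t$ over regular rows is at least $N\varepsilon/16$ outside the two exceptional events. Also $\sum_tV_t\le100N\bar V$ with probability at least $0.99$. Summing (SM1.4) over regular rows and applying Cauchy–Schwarz gives
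$$\mu\ge\frac{(N\varepsilon/16)^2}{200N\bar V}.\qquad∎$$

**SM1.2. Proof of Proposition 4.1.** Under the null hypothesis $\mu=0$. Chebyshev's inequality bounds the rejection probability by $0.01+\mathbb P(\mathcal E^c)\le0.02$.

Under the alternative, Lemma SM1.3 applies, and we claim that its bound is at least $400\sqrt R$. We consider two cases.

* If $N\le Lm^2$, then $\bar V\le4KLm^2/N$. Using $R\le3K^2N$, it suffices that $N\ge C(K^2Lm^2/\varepsilon^2)^{2/3}$.
* If $N>Lm^2$, then $\bar V\le4K$. Using $R\le Km^2$, it suffices that $N\ge CK^{3/2}m/\varepsilon^2$.

Both conditions follow from the assumption on $N$. On $\mathcal E\cap\{\mu\ge400\sqrt R\}$,
$$\mathbb P(S\le10\sqrt R\mid\mathcal D)\le4(\mu+R)/\mu^2\le0.02.$$
The total error is at most $0.06$. ∎

**SM1.3. Proof of the upper bound in Theorem 3.1.** Suppose first that the retained transitions are independent, each with the stationary law.

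Whenever $\mathrm{pa}(i)\subseteq J\cup\{j\}$, model (4.1) holds with $K\le2k+2$. Indeed, the tables of non-parents have equal columns, so the omitted ones can be assigned, with the intercept, to the constant predictor. There are at most $(2d)^{2k+2}$ votes. With $Ck\log2d$ batches, Hoeffding's inequality shows that all votes covered by Proposition 4.1 are correct with probability at least $0.9$.

Suppose they are. If $j\notin\mathrm{pa}(i)$, the choice $J_0=\mathrm{pa}(i)$ causes the edge to be omitted. If $s_{ij}\ge\varepsilon$, then for every $J_0$ the vote rejects at $J=J_0\cup(\mathrm{pa}(i)\setminus\{j\})$. Here $A'$ is the redrawn coordinate in the definition of $s_{ij}$. Thus $\hat G$ is $\varepsilon$-accurate.

This uses $n\le Ck^{5/2}\Lambda^2\rho(m,\varepsilon)$ transitions. In the actual chain, leave $\tau\lceil\log_2(100n)\rceil$ steps between retained transitions. Given the past, each starts from a law within $1/(100n)$ of $\pi$. Their joint law is therefore within $0.01$ of the independent one. Since $\log n\le C\Lambda$, the bound on $T$ follows. Each test needs only $O(m)$ least squares computations, which gives the operation count. ∎

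## SM2. Proof of the mLTD Lower Bound.

We construct two priors on networks, one without a certain edge and one in which that edge is strong. They give exactly the same law to every small cluster of observations that is likely to occur. Matching low-order collision statistics is a familiar strategy [3, 19]. The difficulty here is to do it within the logistic family.

**SM2.1. A three-category experiment.** A *type* is a pair $(\alpha,\alpha')$ of vectors in $(0,\infty)^3$. Given three types, let $n$ be the coordinatewise product of their first vectors and $n'$ that of their second vectors. Draw a label $(u,v)\in[3]^2$ by
$$\mathbb P(u)\propto n_u,\qquad \mathbb P(v\mid u)\propto n'_v\,e^{\theta\mathbf 1\{v=u\}}. \tag{SM2.1}$$
At $\theta=0$, the variables $u$ and $v$ are independent given the types.

All hypergraphs below have three vertex classes, and each edge has one vertex from each class. A hypergraph is *peelable* if every nonempty subfamily of its edges covers some vertex exactly once. This property excludes repeated edges, and it is preserved by subfamilies and disjoint unions.

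Let $\nu=(\nu^1,\nu^2,\nu^3)$ be three distributions on types. Give the vertices of a hypergraph $F$ independent types, using $\nu^l$ in class $l$. Then label the edges independently by (SM2.1). Let $P_F(\nu,\theta)$ be the joint law of the labels.

**SM2.2. Useful lemmas.** The first lemma is algebraic. Attach a variable vector in $\mathbb C^3$ to each vertex of a fixed finite vertex set. For a possible edge $e$, let $n_e$ be the coordinatewise product of its three vectors, and let $z_e=n_{e1}+n_{e2}+n_{e3}$.

**Lemma SM2.1.** *(Independence) The rational functions*
$$\prod_{e\in E}\frac{n_{e,i_e}}{z_e},$$
*indexed by peelable edge sets $E$ and colourings $(i_e)\in\{1,2\}^E$, are linearly independent.*

*Proof.* Suppose there is a nontrivial relation. Choose $E$ maximal among the edge sets that occur with a nonzero coefficient.

By peelability, we can order $E$ so that each edge contains a *pivot* vertex belonging to no earlier edge. Prescribe the vectors $n_e$ for $e\in E$, and vectors $w_x$ at the non-pivot vertices, all with nonzero coordinates. Successive division then determines the pivot vectors. Restrict each $n_e$, $e\in E$, to the plane $z_e=0$. Its first two coordinates remain free.

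We claim that for any possible edge $f\notin E$, the function $z_f$ does not vanish identically on this family. The incidence vectors of the edges in $E$ and of the non-pivot vertices form a basis of the integer lattice. So for some integers $\lambda$,
$$\mathbf 1_f=\sum_{e\in E}\lambda_e\mathbf 1_e+\sum_x\lambda_x\mathbf 1_x,\qquad n_f=\prod_en_e^{\lambda_e}\prod_xw_x^{\lambda_x},$$
with products taken coordinatewise.

If some $\lambda_x\ne0$, varying one coordinate of $w_x$ changes $z_f$. Otherwise, apply peelability to $\{e:\lambda_e\ne0\}$. One of these edges, say $e_1$, has a vertex lying in none of the others, which forces $\lambda_{e_1}=1$. Thus
$$z_f=\langle n_{e_1},w\rangle,\qquad w=\prod_{e\ne e_1}n_e^{\lambda_e}.$$
Since $f\ne e_1$, some other exponent is nonzero, so we can arrange that $w$ is not proportional to $(1,1,1)$. Then $\langle n_{e_1},w\rangle$ does not vanish identically on the plane $z_{e_1}=0$. This proves the claim.

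At a generic point of the family, therefore, $z_e=0$ exactly for $e\in E$. Multiply the relation by $\prod_{e\in E}z_e$ and evaluate at such a point. Terms whose edge set does not contain $E$ vanish. Terms whose edge set strictly contains $E$ have zero coefficients. What remains is
$$\sum_{(i_e)}a_{E,(i_e)}\prod_{e\in E}n_{e,i_e}=0,$$
where the $a_{E,(i_e)}$ are the coefficients of the relation. These are distinct monomials in free variables, so all $a_{E,(i_e)}$ vanish. This contradicts the choice of $E$. ∎

The next lemma shows that a change of type distributions can reproduce a direct effect exactly. Its proof is in the spirit of the independence theorem for subgraph densities [7].

**Lemma SM2.2.** *(Exact matching) For every $q$ there are $\theta>0$ and triples $\nu_0,\nu_1$ of finitely supported distributions such that*
$$P_F(\nu_0,0)=P_F(\nu_1,\theta)$$
*for every peelable $F$ whose components have at most $q$ edges.*

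*Proof.* Let $\chi_0=1$ and $\chi_i(u)=\mathbf 1\{u=i\}$ for $i=1,2$. The nine products $\chi_i(u)\chi_j(v)$ form a basis of the functions on $[3]^2$.

A *pattern* $H$ is a peelable hypergraph, with isolated vertices allowed, whose edges have colours $(i_e,j_e)\in\{0,1,2\}^2\setminus\{(0,0)\}$. Let $M_H^\theta$ be the expectation of $\prod_e\chi_{i_e}(u_e)\chi_{j_e}(v_e)$ given the vertex types. Let $t_H(\nu,\theta)$ be its integral over the types. We use the same formula when the $\nu^l$ are finitely supported measures with arbitrary weights.

The function $t_H$ is multiplicative over components. It is homogeneous in $\nu^l$, with degree equal to the number of vertices in class $l$.

Let $t(\nu,\theta)$ list these functions over the finitely many isomorphism classes of connected patterns with at most $q$ edges. Isomorphisms preserve classes and colours. The list includes the three single vertices, whose values are the total masses of the $\nu^l$. Edges of colour $(0,0)$ can be deleted from any expectation, so this list determines all the laws in the statement.

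*There is no polynomial relation among the coordinates of $t(\nu,0)$.* On a fixed labelled vertex set, $M_H^0$ is a product of two functions from Lemma SM2.1, one in the vectors $\alpha$ and one in the vectors $\alpha'$. The pair determines $H$. Hence the $M_H^0$ are linearly independent.

Suppose a nonzero polynomial vanishes at $t(\nu,0)$ for every finitely supported $\nu$. Its distinct monomials correspond to non-isomorphic patterns, by taking disjoint unions. By homogeneity, we obtain a nontrivial identity $\sum_Ha_Ht_H(\nu,0)=0$ in which all patterns have the same class sizes $r_1,r_2,r_3$.

Put $r_l$ atoms with variable weights into $\nu^l$, and extract the coefficient of the product of all the weights. The result is
$$\sum_Ha_H\sum_{\text{labellings }H'\text{ of }H}M^0_{H'}=0$$
for all locations of the atoms. Non-isomorphic patterns have no labelling in common. Linear independence now forces every $a_H$ to vanish, a contradiction.

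*A finite support suffices.* For a finite set $\Sigma$ of types, take the Zariski closure of the values $t(\nu,0)$ with $\nu$ supported on $\Sigma$. These varieties are irreducible and increase with $\Sigma$. One of maximal dimension therefore contains all the others. By the preceding argument it is the whole space.

For this $\Sigma$, the Jacobian of $t(\cdot,0)$ in the weights has full row rank generically, and hence at some positive weights $\nu_1$. By homogeneity we may normalize each of the three measures to have mass one.

By the implicit function theorem, the values $t(\nu,0)$ at positive weights cover a neighbourhood of $t(\nu_1,0)$. For small $\theta>0$ this neighbourhood contains $t(\nu_1,\theta)$. Choose positive weights $\nu_0$ with $t(\nu_0,0)=t(\nu_1,\theta)$. The single-vertex coordinates show that $\nu_0$ consists of probability distributions. ∎

**SM2.3. Proof of Theorem 3.2.** Fix an integer $q>2/\delta$, and take $\nu_0,\nu_1,\theta$ from Lemma SM2.2. We amplify the small effect $\theta$ by placing $r$ independent copies of the experiment inside one categorical variable. The integer $r$ is chosen below and depends only on $\varepsilon$ and $\delta$, as do all implied constants. Put $M=\lfloor m/3^r\rfloor$.

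*The networks.* We first describe an idealized network with ten series. Any further series are independent noise.

* Four drivers $w^0,\dots,w^3$ are independent and uniform on $[M]$ at every time.
* Four copies satisfy $c^l_t=w^l_{t-1}$.
* A source $a$ and a target $y$ take values in $[M]\times[3]^r$.

Under prior $h\in\{0,1\}$, each vertex $(l,b,w)\in\{1,2,3\}\times[M]^2$ independently receives $r$ independent types from $\nu_h^l$. A driver value $(b,w^1,w^2,w^3)$ selects the edge with vertices $(l,b,w^l)$, $l=1,2,3$.

One step later the source outputs $(b,u_1,\dots,u_r)$. After one more step the target outputs $(b,v_1,\dots,v_r)$. The pairs $(u_g,v_g)$ are drawn independently by (SM2.1), using the $g$th types at the three vertices. The direct effect is $0$ under prior 0 and $\theta$ under prior 1.

To realize this as an mLTD, put $B=10\log m$. Give the source category $(b,u)$ the logit
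$$B\,\mathbf 1\{b=w^0\}+\sum_{l=1}^3\sum_{g=1}^r\log\alpha^{(l,b,w^l),g}_{u_g}.$$
Each term depends on the output and on one parent, as the model requires.

Under prior 0, the target uses the same formula with $c^l$ in place of $w^l$ and $\alpha'$ in place of $\alpha$. Under prior 1, if the previous source value is $(b',u)$, we replace the first term for category $(b,v)$ by
$$B\,\mathbf 1\{b=b'\}+\theta\sum_g\mathbf 1\{v_g=u_g\}.$$
The drivers have intercept $B$ on $[M]$, and the copies have logits $B\,\mathbf 1\{c^l=w^l\}$. All unspecified entries are zero.

Every in-degree is at most four, and for large $m$ all entries are at most $11\log m$ in absolute value. The state after three steps is independent of the initial state, so the mixing time is at most three. Under prior 0 the edge $a\to y$ is absent.

At every state that the idealized chain can visit, the two kernels differ by $O(m^{-9})$ in total variation. Their stationary trajectories of length at most $m^2$ therefore differ by $o(1)$, uniformly over the types. The strengths also differ by $o(1)$, because the law of $(X,X^{(j)})$ is a Lipschitz function of $\pi$ in $\ell_1$. Indeed, on each fibre it is given by $\omega\mapsto\omega\otimes\omega/\|\omega\|_1$, which has Lipschitz constant at most $3$. We may thus work with the idealized network.

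*The edge is strong under prior 1.* Fix any realization of the types. Given the other series at the same time, redrawing the source redraws $u_1,\dots,u_r$ independently at the same three vertices.

The set of possible types is finite. So there is an $\eta>0$, independent of $r$ and $m$, with two properties. Each $u_g$ changes with probability at least $\eta$. When it changes, the two laws of $v_g$ have Hellinger affinity at most $1-\eta$.

Affinities multiply over $g$, and total variation is at least one minus the affinity. Hence
$$s_{ya}\ge1-(1-\eta^2)^r.$$
Choose $r$ so that the right side exceeds $\varepsilon$.

*The priors are indistinguishable.* Let $T\le m^{2-\delta}$. The trajectory is a function of $T+3=O(M^{2-\delta})$ independent driver values and the labels of the edges they select. The drivers have the same law under both priors.

A connected family of selected edges has a single value of $b$. For fixed $e$ and $\kappa$, the expected number of connected families of $e$ selections covering $\kappa$ vertices is therefore
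$$O\big((T+3)^eM^{1+\kappa-4e}\big)=O\big(M^{1+\kappa-2e-\delta e}\big).$$
We apply this twice.

* A connected family has $\kappa\le2e+1$. For $e=q+1$, the expectation is $O(M^{2-\delta(q+1)})=o(1)$.
* A family that covers each of its vertices at least twice has $e\ge2$ and $\kappa\le3e/2$. For $e\le q$, the expectation is $O(M^{1-e/2-\delta e})=o(1)$.

With probability $1-o(1)$, the selected hypergraph is thus peelable and all its components have at most $q$ edges. Given any such driver sequence, Lemma SM2.2 applies to each of the $r$ independent copies. The labels then have the same law under both priors.

The two prior mixtures of trajectory laws are consequently at total variation distance $o(1)$. An estimator that is $\varepsilon$-accurate with probability $2/3$ would report $a\to y$ with probability at most $1/3$ under prior 0 and at least $2/3$ under prior 1. This is impossible for large $m$. ∎

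## SM3. Proofs of the Remaining Results in Section 3.

*Proof of the lower bound in Theorem 3.1.* We use the following result of [4]. For $\varepsilon$ below an absolute constant, distinguishing $p_1=p_2$ from $\mathrm{TV}(p_1,p_2)\ge\varepsilon$, for unknown distributions on $n$ points and with error at most $1/3$, has sample complexity
$$\Theta\big(n^{2/3}\varepsilon^{-4/3}+n^{1/2}\varepsilon^{-2}\big).$$

Let $p_1,p_2$ be distributions on $[\lfloor m/2\rfloor]\times[m]$. Generate independent triples by drawing $u_t$ uniformly from $\{1,2\}$ and then $(b_t,y_t)\sim p_{u_t}$. The process
$$x_t=\big(b_t,\ b_{t-1},\ (b_{t-1},u_{t-1}),\ y_{t-2}\big)$$
is an MTD network with in-degrees at most one and mixing time at most three. Further series may be taken to be independent noise.

If $p_1=p_2$, the fourth series can be represented with the second as its only possible parent, so $3\to4$ is absent. In general we represent it with the third as its parent. Write $\bar p_1,\bar p_2$ for the marginals of $b$. The triangle inequality gives
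$$s_{43}\ge\Delta_{43}\ge\tfrac12\big(\mathrm{TV}(p_1,p_2)-\mathrm{TV}(\bar p_1,\bar p_2)\big).$$

If $\mathrm{TV}(p_1,p_2)\ge4\varepsilon$, then either $s_{43}\ge\varepsilon$ or $\mathrm{TV}(\bar p_1,\bar p_2)\ge2\varepsilon$. We can therefore test $p_1=p_2$ by combining a graph estimator with a test of the marginals, each repeated a constant number of times. It follows that
$$c\,\rho(m,\varepsilon)\le C\big(T^*_{\rm MTD}+m^{2/3}\varepsilon^{-4/3}+m^{1/2}\varepsilon^{-2}\big).$$
For $m\ge C$, the last two terms can be absorbed into the left side. ∎

*Proof of Proposition 3.3.* Thin the trajectory as in Section SM1.3 to obtain $n$ nearly independent transitions. Let $\mathcal P$ be the class of mLTD conditional laws with at most $k$ parents.

For a fixed parent set, use the exponentials of the at most $(k+1)m^2$ entries as variables. Comparing $p(y\mid x)$ with a multiple of $1/(mn)$ is then a polynomial inequality of degree at most $k+1$. A family of $s$ polynomials of degree at most $D$ in $J$ real variables has at most $(CsD)^J$ sign vectors [14]. Hence, on any $2n$ design points, $\mathcal P$ has an internal cover of radius $1/n$ in pointwise total variation whose log-cardinality is at most
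$$H=C\big(km^2\log(kmn)+k\log2d\big).$$

Put $r=C\sqrt{H/n}$. With probability at least $0.9$, two statements hold for every $i$.

* By symmetrization and Hoeffding's inequality, the empirical and population averages of $\mathrm{TV}(p_i,p')$ differ by at most $r$, uniformly over $p'\in\mathcal P$.
* The minimum distance estimate $\hat p_i$ selected from the cover [5, Chapter 6] is within empirical average distance $r$ of $p_i$. For this, condition on the design and apply Hoeffding's inequality to the sets $\{(t,y):p'(y\mid x_t)>p''(y\mid x_t)\}$, for $p',p''$ in the cover.

Report $j\to i$ if every member of $\mathcal P$ within empirical distance $r$ of $\hat p_i$ depends on $x_j$. The true $p_i$ is such a member, so no false edge is reported.

Every such member is within population distance $3r$ of $p_i$. A law that does not depend on $x_j$ is at population distance at least $s_{ij}/2$. Taking $n=\lceil Ckm^2\Lambda/\varepsilon^2\rceil$ makes $3r<\varepsilon/2$, so every edge of strength at least $\varepsilon$ is reported. Thinning costs a factor $C\tau\Lambda$. ∎
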